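# Optimal Gradient Free Tracking of a Moving Source by a Network in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents must follow the minimiser of a time-varying field on $\mathbb R^d$, and each agent reads only the field value at its own position. The field has an $L$-Lipschitz gradient, satisfies the Polyak–Łojasiewicz inequality with constant $\mu$, and changes by at most $\eta$ per iteration. Agents move freely, have memory, and relay messages one hop per iteration. Let $\kappa=L/\mu$. For $2\le\kappa\le e^{cd}$ and $n\le e^{cd}$, where $c$ is a small absolute constant, we determine the optimal mean square tracking error of every agent $i$ in every connected graph. Up to absolute constants it is
$$\frac{\eta}{\mu}\,\min_j\{\kappa\tau_j+\delta(i,j)\},$$
where $\delta$ is hop distance and $\tau_j$ is the least $r$ for which the agents within $r$ hops of $j$ take $d$ readings in $r$ iterations. The optimal law is randomised, and this cannot be avoided in general. On a complete graph, if also $\kappa\le e^{c\sqrt d}$, the best deterministic law is worse by a factor of order $\log^2(2\lceil d/n\rceil)$.

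## 1 Introduction

Source seeking asks mobile sensors to find and follow the extremum of a field that they can only sample. When the field changes, readings lose their value as they age. A lone sensor spends time collecting enough readings to form a gradient, while a network spends time bringing its readings together. This paper determines how these two delays limit the tracking error, whatever controller is used.

For a single agent, tracking bounds based on finite differences are given in [2]. Randomised direct search is analysed in [3] under the measure of drift used here, and reaches a gradient norm of order $\sqrt{d\eta}$ for fixed $L$. Cooperative schemes estimate the gradient from simultaneous readings, for example around a virtual leader [4] or on a circular formation [5].

Our starting point is the work of Michael, Manzie, Wood, Zelazo and Shames [1]. They pose the tracking problem for an arbitrary connected network in arbitrary dimension, under the Polyak–Łojasiewicz (PL) inequality and without time-scale separation. Their gradient estimate requires at least $d$ neighbours per agent, and their squared error bounds contain a drift term of order at least $\kappa\eta/\mu$. All of these results concern particular controllers. They leave open the smallest achievable error and its dependence on the graph.

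Lower bounds are known in neighbouring settings. These include first-order tracking of strongly convex functions [6], static PL minimisation [7], and static nonconvex optimisation from exact values [8]. In the last setting, coordinate finite differences are optimal in high dimension even among randomised methods, unless a further curvature condition is imposed. The principle that the best connected neighbourhood governs performance appears in decentralised stochastic optimisation [9], and a quantity like $\tau_j$ is used for information dissemination in [10]. We know of no earlier tight bound in terms of both the dimension and the graph for the problem of [1].

**Contributions.** In this work,

- we give a distributed law whose only random ingredient is the phase of a coordinate sweep, and bound the error of every agent in every connected graph;
- we prove a matching lower bound for every agent and every law, provided $2\le\kappa\le e^{cd}$ and $n\le e^{cd}$;
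- if also $\kappa\le e^{c\sqrt d}$, we prove that deterministic laws have squared error at least of order $(\kappa\eta/\mu)\,T\log^2(2T)$, where $T=\lceil d/n\rceil$, and that this is attained on graphs of diameter at most $T\log^2(2T)$.

Several tools are borrowed. Hiding a direction by concentration of measure, and choosing a function after a deterministic method has made its queries, are standard in oracle complexity [11,12]. The deterministic upper bound uses the dyadic argument of Rademacher and Menshov. Related squared logarithms occur in cyclic coordinate descent [13,14]. The deterministic lower bound uses the convex envelope construction of [15], to which we add a time variable.

Section 2 sets out the model. Section 3 gives the control law, and Section 4 gives the lower bounds. Section 5 compares some networks and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

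Let $\mathcal G$ be a fixed, connected, undirected graph on $n\ge1$ agents, with hop distance $\delta(i,j)$, diameter $D$, and balls $B_j(r)=\{i:\delta(i,j)\le r\}$. Agent $i$ has position $x_k^{(i)}\in\mathbb R^d$ and dynamics
$$x^{(i)}_{k+1}=x^{(i)}_k+p^{(i)}_k,$$
with an unconstrained input and a fixed initial position. The field at iteration $k$ is $f_k:\mathbb R^d\to\mathbb R$. It has minimum $f_k^*$ and a non-empty minimiser set $\mathcal X_k^*$. The following assumptions are those of [1], with a single drift constant.

**Assumption 1** (Lipschitz gradient). Each $f_k$ is differentiable and $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2** (PL inequality). For all $k$ and $x$, $\frac12\|\nabla f_k(x)\|^2\ge\mu(f_k(x)-f_k^*)$, where $0<\mu\le L$.

**Assumption 3** (Drift). For all $k$ and $x$, $|f_{k+1}(x)-f_k(x)|\le\eta$, where $\eta>0$.

A sequence satisfying these assumptions is *admissible*. Assumption 3 implies $|f^*_{k+1}-f^*_k|\le\eta$. Assumptions 1 and 2 imply the quadratic growth bound [16, Appendix A]
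$$f_k(x)-f_k^*\ge\tfrac\mu2\operatorname{dist}(x,\mathcal X_k^*)^2.\tag{1}$$

At each iteration an agent takes one reading, exchanges messages with its neighbours, and moves. The readings that can affect $x_k^{(i)}$ are therefore indexed by
$$\mathcal P(i,k)=\{(j,t):\ t<k,\ \delta(i,j)\le k-t\},$$
which we call the *past* of $(i,k)$. If $(j,t)\in\mathcal P(i,k)$, then $\mathcal P(j,t)\subseteq\mathcal P(i,k)$.

**Definition 1.** A *control law* gives each $x_k^{(i)}$, $k\ge1$, as a measurable function of a shared random seed and the readings $f_t(x_t^{(j)})$, $(j,t)\in\mathcal P(i,k)$. It may depend on $\mathcal G,d,L,\mu,\eta$. It is *deterministic* if it does not use the seed.

This definition includes the controller of [1], as well as schemes with leaders, dither or consensus filters.

**Problem 1.** Find a control law that minimises, for each agent $i$,
$$M_i^2:=\sup_{\{f_k\}\text{ admissible}}\ \limsup_{k\to\infty}\ \mathbb E\operatorname{dist}(x_k^{(i)},\mathcal X_k^*)^2 .$$
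The expectation is over the seed, and the sequence $\{f_k\}$ does not depend on the seed.

The answer is expressed through
$$\tau_j:=\min\{r\in\mathbb Z_{\ge1}: r|B_j(r)|\ge d\},\qquad \Lambda_i:=\min_j\{\kappa\tau_j+\delta(i,j)\},\qquad T:=\lceil d/n\rceil .$$
Since $T\le\tau_j\le d$, we have $\kappa T\le\Lambda_i\le\kappa d$. Throughout, $\log$ has base two, and $c,C$ denote positive absolute constants whose values may change between occurrences.

## 3 Cooperative Gradient Descent in Teams

A *team* is a ball $B_j(r)$ with $r\ge1$. Let $m$ be its size, so that $m=1$ only when $n=1$. Set
$$S=\Big\lceil\frac{d}{\max(m-1,1)}\Big\rceil,\qquad h=\sqrt{\frac{\eta S}{Ld}},\qquad P=2S+2r,\qquad k_q=1+qP .$$
Split the coordinates into blocks $I_0,\dots,I_{S-1}$ of size at most $\max(m-1,1)$. The team keeps a common anchor $z_q$, starting from $z_0=0$. Members stay at the anchor whenever they are not probing.

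**Algorithm 1** (Epoch $q$, starting at iteration $k_q$).

1. Choose a phase $\xi_q\in\{0,\dots,S-1\}$. It is fresh and uniform in the randomised version, and zero in the deterministic version.
2. At iteration $k_q+2t$, for $t=0,\dots,S-1$, the centre reads the field at $z_q$. For each $l\in I_{(t+\xi_q)\bmod S}$, another member reads it at $z_q+h\mathbf e_l$. A lone agent takes this second reading itself, one iteration later.
3. Let the $l$-th entry of $\hat g_q$ be the probe reading minus the corresponding centre reading, divided by $h$.
4. Use the remaining $2r$ iterations to share the readings, and set $z_{q+1}=z_q-\hat g_q/L$.

An agent $i$ outside the team *follows* it by occupying, at iteration $k$, the latest anchor $z_q$ with $k_q+\delta(i,j)\le k$. It waits at the origin until there is one. Both rules respect Definition 1.

The entries of $\hat g_q$ come from different fields. The next lemma bounds the resulting error.

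**Lemma 1.** For every admissible sequence, anchor and phase,
$$\|\hat g_q-\nabla f_{k_q}(z_q)\|^2\le20L\eta S\log^2(2S).$$
The mean of the left side over a uniform phase is at most $20L\eta S$.

*Proof.* See Appendix A. ∎

Teams are placed where the graph is best connected, and the remaining agents follow them.

**Theorem 1.** Let $d,n\ge1$, $\kappa\ge1$, and let $\mathcal G$ be connected.

(a) There is a randomised law with $M_i^2\le C\frac\eta\mu\Lambda_i$ for all $i$ simultaneously. Its deterministic version has $M_i^2\le C\frac\eta\mu\Lambda_i\log^2(2d)$.

(b) There is a deterministic law with $M_i^2\le C\frac{\kappa\eta}\mu\big(D+T\log^2(2T)\big)$ for all $i$.

*Proof.* See Appendix B. ∎

## 4 Hidden Sources and Tracking Error

To show that Theorem 1 is tight, we place the source at the end of a long valley in an unknown direction $u$. Away from the origin, the valley occupies a cone that the agents are unlikely to hit. Near the origin, the PL inequality forces a visible slope. However, the direction of this slope can be altered by a small change to the field, so it can be altered again before the agents learn it.

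Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Fix also an absolute constant $R_0\ge16$ and a smooth $\varphi:[0,\infty)\to[0,\pi/2]$ such that
$$\varphi=0\text{ on }[0,8],\qquad\varphi=\tfrac\pi2\text{ on }[R_0,\infty),\qquad r|\varphi'(r)|+r^2|\varphi''(r)|\le\tfrac1{100}.\tag{2}$$
For $R_0$ large enough, a slowly varying function of $\ln r$ has these properties.

**Definition 2.** A *guide* with direction $u$, where $\|u\|=1$, is a function $s:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient such that $s(y)=\langle u,y\rangle$ for $\|y\|\ge R_0$ and, for all $y$,
$$\big|\|\nabla s(y)\|-1\big|\le\tfrac1{10},\qquad|s(y)-\langle\nabla s(y),y\rangle|\le\tfrac1{10}\|y\|.$$
Its *blind cone* is
$$\mathcal C_s=\{y:\ \langle u,y\rangle\le\|y\|/4,\ \ \langle\nabla s(0),y\rangle\le\|y\|/4\}.$$

Every guide can be turned into a PL field.

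**Lemma 2.** There are absolute constants $c_1,C_1>0$ with the following property. For each $\kappa\ge2$ there are $a\in[1/\kappa,1]$ and $\Phi:[0,\infty)\times\mathbb R\to\mathbb R$ such that, for every guide $s$ and with $F_s(y):=\Phi(\|y\|,s(y))$:

(i) $\Phi$ is $C_1$-Lipschitz in its second argument, and $\Phi(r,\sigma)=\Phi(r,0)$ whenever $r\ge8$ and $\sigma\le r/4$;

(ii) $F_s$ has a 1-Lipschitz gradient, satisfies the PL inequality with constant $1/\kappa$, and has a unique minimiser $y^*$;

(iii) $W_s(y):=F_s(y)-\frac a2\|y\|^2$ satisfies $|W_s(y)|+|\langle y,\nabla W_s(y)\rangle|\le C_1\kappa$;

(iv) $\operatorname{dist}(y^*,\mathcal C_s)\ge c_1\kappa$.

*Proof.* See Appendix C. ∎

Call $\frac{La}2\|x\|^2$ the *rest field*. An *episode* of depth $K$ starts from the rest field, grows a valley for $K$ iterations, and then shrinks it again. It is specified by guides $s_1,\dots,s_K$ satisfying
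$$\sup_y|s_{k+1}(y)-s_k(y)|\le\kappa/K\qquad(1\le k<K).\tag{3}$$
Count time from the start of the episode, and put $s_0=s_1$ and $s_k=s_K$ for $k>K$. The fields are
$$f_k(x)=L\lambda_k^2F_{s_k}(x/\lambda_k),\qquad\lambda_k^2=\frac{\eta\min(k,2K-k)}{2C_1L\kappa},\qquad0\le k\le2K,\tag{4}$$
where $\lambda_k=0$ means the rest field.

**Lemma 3.** Fix a control law, an agent $i$ and an integer $K\ge1$. Suppose that every finite admissible sequence ending at the rest field can be continued by an episode of depth $K$ for which $x_K^{(i)}\in\mathcal C_{s_K}$ with probability at least $1/2$. Then $M_i^2\ge c\,\eta K/\mu$.

*Proof.* See Appendix D. ∎

It remains to find the deepest episode that a network cannot follow.

**Theorem 2.** There is an absolute constant $c>0$ such that, if $2\le\kappa\le e^{cd}$ and $n\le e^{cd}$, then for every connected graph, every control law and every agent $i$,
$$M_i^2\ge c\,\frac\eta\mu\,\Lambda_i .$$

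*Proof.* See Appendix E. ∎

### 4.1 A Stronger Bound for Deterministic Laws

Against a deterministic law, the field can prepare for readings that have not yet been taken. We spread the cancellation of each reading over about $\log T$ time scales. This allows a slope about $\log T$ times larger to remain completely invisible.

**Theorem 3.** There is an absolute constant $c>0$ such that, if $2\le\kappa\le e^{c\sqrt d}$ and $n\le e^{cd}$, then for every connected graph, every deterministic control law and every agent $i$,
$$M_i^2\ge c\,\frac{\kappa\eta}\mu\,T\log^2(2T).$$

*Proof.* See Appendix F. ∎

We write $\asymp$ for equality up to absolute constants.

**Corollary 1.** Under the conditions of Theorem 2, $\inf M_i^2\asymp\eta\Lambda_i/\mu$, and one law attains this order for all agents. Under the conditions of Theorem 3, if $D\le T$, then
$$\inf_{\text{all laws}}M_i^2\asymp\frac{\kappa\eta}\mu\,T,\qquad\inf_{\text{deterministic laws}}M_i^2\asymp\frac{\kappa\eta}\mu\,T\log^2(2T).$$
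The second relation needs only $D\le T\log^2(2T)$.

*Proof.* Combine Theorems 1–3. If $D\le T$, then $\tau_j=T$ for all $j$, so $\Lambda_i=\kappa T$. ∎

The condition $D\le T$ holds for every complete graph, and for every connected graph with $n\le\sqrt d$.

**Remark 1.** The constant $c$ is small and has not been optimised. The hypotheses of Theorems 2 and 3 therefore force $d$ to be large, and these theorems say nothing about $d=2$ or $3$. Theorem 1 holds in every dimension. Its laws use memory, relayed messages and a common coordinate frame, and they do not enforce collision avoidance.

## 5 Network Comparisons

Counting the agents in a ball gives the following values. In the range of Theorem 2, the optimal mean square error is $\eta/\mu$ times the entry shown, up to absolute constants.

| Network | Order of $\Lambda_i$ |
|---|---|
| Single agent | $\kappa d$ |
| Complete graph | $\kappa\max(1,d/n)$ |
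| Ring | $\kappa\max(d^{1/2},d/n)$ |
| Square torus | $\kappa\max(d^{1/3},d/n)$ |
| Complete binary tree, $n\ge d$ | $\kappa\log d$ |
| Agent $\ell$ hops along a path attached to a clique of size $d+1$ | $\min(\kappa+\ell,\kappa\sqrt d)$ |

Within this range, no network improves on the order $\kappa\eta/\mu$, so a drift term of the size found in [1] is unavoidable. A complete graph with $d+1$ agents attains that order without randomness. Having $d$ neighbours per agent is nevertheless far from necessary, since a tree of degree three loses only a factor $\log d$. A ring stops benefiting from extra agents once it has about $\sqrt d$ of them.

The last row separates the two kinds of delay. Time spent forming a gradient is multiplied by $\kappa$, whereas time spent reporting the source position is paid only once.

## 6 Conclusion

We determined, up to absolute constants, the optimal tracking error of each agent in an arbitrary connected network, when $\kappa\ge2$ and both $\kappa$ and $n$ are at most $e^{cd}$. Finite differences taken by local teams attain it, provided the phase of their sweep is random. On graphs of small diameter, and for $\kappa\le e^{c\sqrt d}$, removing the randomness costs a squared logarithm. On graphs of large diameter, our bounds determine the deterministic optimum only to within a factor $\log^2(2d)$. Closing that gap and accounting for a minimum separation between agents are natural next steps.

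## A Proof of Lemma 1

Let $g_t=\nabla f_{k_q+2t}(z_q)$. The function $f_{k_q+2t}-f_{k_q+2t'}$ is bounded by $2\eta|t-t'|$ and has a $2L$-Lipschitz gradient. Its central differences with step $\rho$ give $\|g_t-g_{t'}\|\le2\eta|t-t'|/\rho+L\rho$. Optimising over $\rho$,
$$\|g_t-g_{t'}\|^2\le8L\eta|t-t'|.\tag{5}$$

Let $\Pi_t$ be the projection onto the coordinates in $I_{(t+\xi_q)\bmod S}$. Each entry of $\hat g_q-\sum_t\Pi_tg_t$ is at most $Lh/2$ in magnitude. For a lone agent there is an additional error $\eta/h$, and then $S=d$. In both cases
$$\Big\|\hat g_q-\sum_t\Pi_tg_t\Big\|\le\tfrac32\sqrt{L\eta S}.$$
It remains to bound $E=\sum_t\Pi_t(g_t-g_0)$.

For a uniform phase, each $\Pi_t$ has mean $I/S$, and the $g_t$ do not depend on the phase. By orthogonality and (5),
$$\mathbb E\|E\|^2=\frac1S\sum_t\|g_t-g_0\|^2\le8L\eta S.$$

For a fixed phase, write $t_l=2^l\lfloor t/2^l\rfloor$. Then
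$$E=\sum_{l=0}^{\lceil\log S\rceil-1}E_l,\qquad E_l=\sum_t\Pi_t(g_{t_l}-g_{t_{l+1}}).$$
The difference $g_{t_l}-g_{t_{l+1}}$ vanishes unless $t$ lies in an interval $[(2b+1)2^l,(2b+2)2^l)$ with $b\ge0$ an integer. On each such interval it is constant, with squared norm at most $8L\eta2^l$. At most $S/2^l$ of these intervals meet $[0,S)$, and their coordinate blocks are disjoint. Hence $\|E_l\|^2\le8L\eta S$, and $\|E\|\le\sqrt{8L\eta S}\,\log(2S)$.

Both claims follow from the triangle inequality and $(\frac32+\sqrt8)^2<20$. ∎

## B Proof of Theorem 1

**One team.** Let $\theta=1$ in the randomised version and $\theta=\log^2(2S)$ in the deterministic version. Assumption 1 gives
$$f_{k_q}(z_{q+1})\le f_{k_q}(z_q)-\frac{\|\nabla f_{k_q}(z_q)\|^2}{2L}+\frac{\|\hat g_q-\nabla f_{k_q}(z_q)\|^2}{2L}.$$
Put $\Delta_q=\mathbb E[f_{k_q}(z_q)-f^*_{k_q}]$. The anchor $z_q$ is independent of $\xi_q$. Lemma 1 and Assumptions 2 and 3 therefore give
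$$\Delta_{q+1}\le(1-1/\kappa)\Delta_q+10\eta S\theta+2\eta P .$$
Thus $\limsup\Delta_q\le C\kappa\eta(r+S\theta)$.

At any sufficiently late iteration $k$, a member or follower $i$ is within $h$ of an anchor $z_q$ with $0\le k-k_q\le P+\delta(i,j)$. That anchor has expected suboptimality at most $\Delta_q+2\eta(k-k_q)$ for $f_k$. Since $h^2\le\eta/L$, (1) yields
$$M_i^2\le C\frac\eta\mu\big(\kappa(r+S\theta)+\delta(i,j)\big).\tag{6}$$
Note also that $S\le\min(d,2\lceil d/m\rceil)$.

**Part (b).** Take one team with $r=\max(D,1)$. Then $m=n$ and $S\le2T$, so (6) gives the claim.

**Part (a).** We may assume $\kappa\ge2$, because replacing a smaller $L$ by $2\mu$ at most doubles $\Lambda_i$. By definition, $|\Lambda_i-\Lambda_j|\le\delta(i,j)$ and $\Lambda_j\le\kappa\tau_j$.

Call $j$ a *hub* if $\Lambda_j=\kappa\tau_j$. Any $j$ attaining the minimum in $\Lambda_i$ is a hub. Otherwise we would have $\Lambda_i\le\Lambda_j+\delta(i,j)<\kappa\tau_j+\delta(i,j)=\Lambda_i$.

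Examine the hubs in order of non-decreasing $\tau_j$. Make $B_j(\tau_j)$ a team if it is disjoint from the teams already chosen. Each team has $S\le2\tau_j$, so the bracket in (6) is at most $3\theta(\kappa\tau_j+\delta(i,j))$.

If $i$ belongs to the team centred at $j$, then $\Lambda_i\ge\kappa\tau_j-\tau_j\ge\kappa\tau_j/2$. Hence $\kappa\tau_j+\delta(i,j)\le3\Lambda_i$.

If $i$ belongs to no team, let the hub $j'$ attain $\Lambda_i$. By construction, some team centre $j$ has $\tau_j\le\tau_{j'}$ and $\delta(j,j')\le2\tau_{j'}$. Let $i$ follow that team. Then $\kappa\tau_j+\delta(i,j)\le\Lambda_i+2\tau_{j'}\le2\Lambda_i$.

Since $\theta\le\log^2(2d)$, both claims in (a) follow. ∎

## C Proof of Lemma 2

Every guide satisfies $s(0)=0$ and $|s(y)|\le1.1\|y\|$.

**Large $\kappa$.** Let $0<\nu\le\nu_0:=1/(10R_0)$ and $\rho(y)=\sqrt{1+\|y\|^2}$. Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Define
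$$A=s-\tfrac12\rho+2,\qquad H=\rho-4\psi(A),\qquad V=\chi\big(\tfrac{\nu\|y\|}{100}\big)H,\qquad G=\tfrac\nu2\|y\|^2+V .$$
The value $G(y)$ depends only on $\|y\|$ and $s(y)$, and is 4-Lipschitz in the latter. If $\|y\|\ge8$ and $s(y)\le\|y\|/4$, then $A\le0$, so this value does not depend on $s(y)$.

We have $H(0)=-3$ and
$$\nabla H=(1+2\psi'(A))\,y/\rho-4\psi'(A)\nabla s .$$
Hence $\|\nabla H\|\le8$, and $\nabla H$ is $C$-Lipschitz. The support of $V$ lies in $\|y\|\le200/\nu$, where $|H|\le1700/\nu$. It follows that
$$|V|\le1700/\nu,\qquad\|\nabla V\|\le42,\tag{7}$$
and that $\nabla G$ is $C$-Lipschitz. We claim that
$$\|\nabla G(y)\|\ge(1+\nu\|y\|)/8\tag{8}$$
in each of the following three regions.

1. *$\|y\|\ge100/\nu$.* Here $\|\nabla G\|\ge\nu\|y\|-42$, which gives (8).

2. *$\|y\|\le100/\nu$ and $A\le1$.* Here $-1.1\|y\|\le s(y)\le(\|y\|-1)/2$. Thus $\|y\|\ge5/16$ and $\|y\|/\rho\ge1/4$. With $\hat y=y/\|y\|$, Definition 2 gives $\langle\nabla s,\hat y\rangle\le0.6$ and $\|\nabla s\|\ge0.9$. So $\hat y$ is at distance at least $1/2$ from the ray spanned by $\nabla s$. Since $\nabla G=\beta\hat y-4\psi'(A)\nabla s$ with $\beta\ge\nu\|y\|+1/4$, we get $\|\nabla G\|\ge\beta/2$, which gives (8).

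3. *$\|y\|\le R_0$ and $A\ge1$.* Here $\psi'(A)=1$, so $\|\nabla G\|\ge3.6-3-\nu R_0\ge1/2$, which gives (8).

In the remaining region, $R_0<\|y\|<100/\nu$ and $A>1$. There $G$ equals the $\nu$-strongly convex function
$$Q(y)=\tfrac\nu2\|y\|^2+3\rho(y)-4\langle u,y\rangle-6 .$$
The minimiser of $Q$ is $y^*=t^*u$, where $\nu t^*+3t^*/\sqrt{1+t^{*2}}=4$. Thus $1/\nu<t^*<4/\nu$, and $y^*$ lies in this region. It is the only critical point of the coercive function $G$, and hence its unique minimiser.

In this last region, strong convexity of $Q$ gives the PL inequality with constant $\nu$. In the other three, (7) and (8) give
$$G(y)-G(y^*)\le\tfrac\nu2\|y\|^2+3400/\nu\le C\|\nabla G(y)\|^2/\nu .$$
So there is an absolute $C_2\ge1$ such that $G$ has a $C_2$-Lipschitz gradient and PL constant $\nu/C_2$.

For $\kappa\ge\kappa_0:=C_2^2/\nu_0$, take $\nu=C_2^2/\kappa$, $F_s=G/C_2$ and $a=\nu/C_2$. Properties (i) and (ii) have been shown. Property (iii) follows from (7) and the bound on the support of $V$. Finally, every $y\in\mathcal C_s$ has $\|y-t^*u\|\ge t^*/2\ge\kappa/(2C_2^2)$, which is (iv).

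**Bounded $\kappa$.** For $2\le\kappa<\kappa_0$, take $a=3/4$ and
$$F_s(y)=\tfrac38\|y\|^2-\epsilon\,\chi(\|y\|/4)\,s(y).$$
Choose the absolute constant $\epsilon>0$ so that the second term has a $\frac1{100}$-Lipschitz gradient for every guide. Then $F_s$ is $\frac12$-strongly convex with a 1-Lipschitz gradient, and (i)–(iii) hold.

The equation $\nabla F_s(y^*)=0$ gives $\|y^*-\frac43\epsilon\nabla s(0)\|\le\|y^*\|/75$, and hence $\|y^*\|\ge\epsilon$. For $y\in\mathcal C_s$ it follows that $\langle y^*,y\rangle\le\frac12\|y^*\|\|y\|$. Therefore $\|y-y^*\|\ge\epsilon/2\ge\epsilon\kappa/(2\kappa_0)$, which is (iv). ∎

## D Proof of Lemma 3

By Lemma 2(ii), every field in (4) satisfies Assumptions 1 and 2. The rest field does too, since $a\in[1/\kappa,1]$. Write
$$\lambda^2F_s(x/\lambda)=\tfrac a2\|x\|^2+\lambda^2W_s(x/\lambda).$$
The last term tends to zero with $\lambda$. Its derivative with respect to $\lambda^2$ is $W_s(y)-\frac12\langle y,\nabla W_s(y)\rangle$, evaluated at $y=x/\lambda$. Lemma 2(i) and (iii), together with (3), give
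$$|f_{k+1}-f_k|\le LC_1\kappa\,|\lambda_{k+1}^2-\lambda_k^2|+LC_1\lambda_K^2\,\kappa/K=\eta .$$
Episodes therefore preserve admissibility, and each ends at the rest field.

Start from the rest field and concatenate the episodes supplied by the hypothesis. At time $K$ of each episode, Lemma 2(iv) gives
$$\mathbb E\operatorname{dist}(x_K^{(i)},\mathcal X_K^*)^2\ge\tfrac12c_1^2\kappa^2\lambda_K^2=\frac{c_1^2}{4C_1}\,\frac{\eta K}\mu .$$
This holds infinitely often along one fixed admissible sequence. ∎

## E Proof of Theorem 2

For a chi-squared variable $Z_N$ with $N$ degrees of freedom, Markov's inequality applied to $e^{Z_N/4}$ gives
$$\mathbb P(Z_N>x)\le2^{N/2}e^{-x/4}.\tag{9}$$
Since $2\le e^{cd}$, choosing $c$ small makes $d$ as large as we need. Fix the law, the agent $i$, and the fields preceding the episode. Put
$$\gamma=10^{-4},\qquad b=\lceil\gamma\Lambda_i/\kappa\rceil,\qquad r=2(b-1),\qquad K=\lceil\gamma\Lambda_i/(4\pi R_0)\rceil .$$

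**Step 1: nearby agents gather few readings in $r$ iterations.** Call $j$ *nearby* if $\delta(i,j)\le K-1$. Since $K-1\le\Lambda_i/2$, a nearby agent has $\kappa\tau_j\ge\Lambda_i/2$. Thus $r\le4\gamma\tau_j$.

If $r\ge1$, then $\tau_j\ge2$ and $r\le\tau_j-1$. Minimality of $\tau_j$ then gives $|B_j(r)|<d/(\tau_j-1)\le2d/\tau_j$. In all cases,
$$r|B_j(r)|\le8\gamma d\qquad\text{for nearby }j.\tag{10}$$

**Step 2: random guides.** Draw $\zeta_0,\dots,\zeta_{K+1}\sim N(0,I/d)$ and a uniform unit vector $u$, all independent of each other and of the seed. For $k=qb+t$ with $0\le t<b$, set
$$v_k=\cos\big(\tfrac{\pi t}{2b}\big)\zeta_q+\sin\big(\tfrac{\pi t}{2b}\big)\zeta_{q+1},$$
$$w_k(\varrho)=\cos\varphi(\varrho)\,v_k+\sin\varphi(\varrho)\,u,\qquad s_k(y)=\langle w_k(\|y\|),y\rangle .$$
The vector $\zeta_q$ has a non-zero coefficient in $v_k$ only if $|k-qb|\le b-1$. We then say that $\zeta_q$ is *active* at time $k$.

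Call the draw *regular* if $\|\zeta_q\|\le2$, $|\|v_k\|-1|\le\frac1{100}$ and $|\langle u,v_k\rangle|\le\frac1{100}$ for all $q$ and all $k\le K$. By Gaussian concentration, regularity fails with probability at most $CKe^{-c'd}$, where $c'>0$ is absolute.

For a regular draw, (2) gives
$$|\|w_k\|-1|\le\tfrac1{50},\qquad\varrho\|w_k'\|\le\tfrac1{50},\qquad\varrho^2\|w_k''\|\le\tfrac1{50}.$$
On $\|y\|\le8$ we have $s_k(y)=\langle v_k,y\rangle$. Elsewhere,
$$\nabla s_k=w_k+\langle w_k',y\rangle\,y/\|y\|,\qquad\|\nabla^2s_k\|\le3\|w_k'\|+\|y\|\|w_k''\|\le1 .$$
Thus each $s_k$ is a guide with direction $u$ and $\nabla s_k(0)=v_k$. Moreover,
$$|s_{k+1}-s_k|\le R_0\|v_{k+1}-v_k\|\le2\pi R_0/b .$$
If $K\ge2$, then $K\le\gamma\Lambda_i/(2\pi R_0)\le\kappa b/(2\pi R_0)$, so (3) holds. If $K=1$, (3) is vacuous.

**Step 3: an auxiliary run.** Run the law with the following artificial readings at times $1\le k\le K$. An agent at $x=\lambda_ky$ receives
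$$L\lambda_k^2\Phi(\|y\|,\langle v_k,y\rangle)\ \text{ if }\|y\|\le8,\qquad L\lambda_k^2\Phi(\|y\|,0)\ \text{ otherwise}.$$
Call the run *blind* if, for every nearby $j$ and every $1\le k\le K$, the position $x=x_k^{(j)}$ satisfies
$$|\langle u,x\rangle|\le\|x\|/8,\qquad|\langle\zeta_q,x\rangle|\le\|x\|/16\ \text{ for each }\zeta_q\text{ active at }k.\tag{11}$$
The run is independent of $u$. So each instance of the first inequality fails with probability at most $2e^{-d/128}$.

For the second, fix $j$, $k$ and an active $\zeta_q$. Condition on the seed and on all the other $\zeta_{q'}$. A reading in $\mathcal P(j,k)$ involves $\zeta_q$ directly only if it was taken while $\zeta_q$ was active, and then only through one inner product. Such a reading is at most $r$ iterations old, so it was taken by an agent in $B_j(r)$. By (10), there are at most $8\gamma d$ of them.

List the directions of these readings chronologically, followed by the direction of $x_k^{(j)}$. Use any fixed direction for a zero position. This gives unit vectors $a_1,\dots,a_N$ with $N\le8\gamma d+1\le d$. Because pasts are nested, each $a_l$ is a function of $\langle\zeta_q,a_1\rangle,\dots,\langle\zeta_q,a_{l-1}\rangle$.

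Apply Gram–Schmidt to this list, inserting a new orthogonal direction whenever $a_l$ is already in the current span. Each resulting vector is determined by the coefficients of $\zeta_q$ along the previous ones. By rotational invariance, these $N$ coefficients are independent $N(0,1/d)$ variables. Since $a_N$ lies in the span of the resulting vectors, (9) gives
$$\mathbb P\big(|\langle\zeta_q,a_N\rangle|>\tfrac1{16}\big)\le\mathbb P(Z_N>d/256)\le2e^{-d/2000}.$$

We have $K\le\kappa d$. By a union bound, the probability that the draw is irregular or the run is not blind is at most $Cn\kappa d\,e^{-c''d}$, with $c''>0$ absolute. This is below $1/2$ when $n,\kappa\le e^{cd}$ and $c$ is small enough. By Fubini's theorem, we can fix a regular draw for which the run is blind with probability at least $1/2$ over the seed.

**Step 4: the true run.** Consider a seed for which the auxiliary run is blind, and a position $\lambda_ky$ of a nearby agent in that run. If $\|y\|\le8$, its artificial reading equals the true value of (4). If $\|y\|>8$, then (11) gives
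$$s_k(y)\le|\langle v_k,y\rangle|+|\langle u,y\rangle|\le\|y\|/4,$$
and the two values agree by Lemma 2(i).

Every $(j,k)\in\mathcal P(i,K)$ with $k\ge1$ has $j$ nearby. Induction on $k$ shows that the true and auxiliary runs agree on $\mathcal P(i,K)$, and so give the same $x_K^{(i)}$. By (11), this point lies in $\mathcal C_{s_K}$. Lemma 3 now applies, with $K\ge\gamma\Lambda_i/(4\pi R_0)$. ∎

## F Proof of Theorem 3

We use the following result [15, Theorem 2.3]. Suppose $g:\mathbb R^d\to\mathbb R$ has a continuous convex minorant and satisfies $g(x+h)+g(x-h)-2g(x)\le M\|h\|^2$ for all $x,h$. Then its convex envelope $\operatorname{conv}g$ is differentiable, with $M$-Lipschitz gradient.

The proof uses small absolute constants $\beta$ and $\gamma$ and a large absolute constant $T_0$, chosen in that order. The constant $c$ is chosen last.

If $T<T_0$, the claim follows from Theorem 2, because $\Lambda_i\ge\kappa T$. Assume $T\ge T_0$, so that $n<d$ and $n/d\le2/T$. Let $\mathcal M$ be the set of powers of two in $[T^{2/3},T]$, and put
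$$J=|\mathcal M|\asymp\log(2T),\qquad K=\lfloor\gamma\kappa TJ^2\rfloor,\qquad\Gamma=K/\kappa\le\gamma TJ^2 .$$

Fix the fields preceding the episode. Run the law by giving an agent at $\lambda_ky$ the reading $L\lambda_k^2\Phi(\|y\|,0)$, for $1\le k\le K$. This determines all positions up to time $K$. Let
$$Y_k=\{0\}\cup\{x_k^{(j)}/\lambda_k:\ 1\le j\le n\}.$$
We construct an episode that reproduces all of these readings exactly.

**Step 1: averaging projections over time scales.** For $m\in\mathcal M$ and an integer $q\ge0$, let $\Pi_{m,q}$ be the orthogonal projection onto the span of the sets $Y_t$ with $|t-qm|\le2m$. Its rank is at most $5mn$. Define
$$A_k=\frac1J\sum_{m\in\mathcal M}\sum_{q\ge0}\max\big(0,1-|k/m-q|\big)\,\Pi_{m,q}.$$
For each $m$ the weights sum to one. Thus $A_k$ is symmetric, $0\preceq A_k\preceq I$, and
$$A_ky=y\qquad\text{whenever }y\in Y_t\text{ and }|t-k|\le T^{2/3}.\tag{12}$$

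**Step 2: choosing the direction.** There is a unit vector $u$ such that
$$\|\Pi_{m,q}u\|^2\le80m/T,\qquad|\langle u,(I-A_k)(y-y')\rangle|\le2d^{-1/4}\|y-y'\|\tag{13}$$
for all $m\in\mathcal M$, $q\le K+1$, $k\le K$ and $y,y'\in\bigcup_tY_t$.

To see this, take $u=\zeta/\|\zeta\|$ with $\zeta\sim N(0,I)$. We have $\|\zeta\|^2\ge d/2$ except with probability $e^{-d/16}$. By (9) and $mn\ge T^{2/3}n\ge\sqrt d$,
$$\mathbb P(\|\Pi_{m,q}\zeta\|^2>20mn)\le e^{-3mn}\le e^{-\sqrt d}.$$
For any fixed vector $v$, we also have $\mathbb P(\langle\zeta,v\rangle^2>2\sqrt d\,\|v\|^2)\le2e^{-\sqrt d}$. There are at most $(\kappa d)^C$ conditions in (13). When $2\le\kappa\le e^{c\sqrt d}$ and $c$ is small, a union bound shows that they can all be met.

Set $g_k=A_ku$. The contribution of scale $m$ to $Jg_k$ interpolates linearly between vectors of norm at most $9\sqrt{m/T}$, placed $m$ iterations apart. Summing geometric series over the scales gives
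$$\|g_k\|\le\frac CJ,\qquad\|g_t-g_{t'}\|\le\frac{18}{J}\sum_{m\in\mathcal M}\sqrt{\frac mT}\,\min\Big(1,\frac{|t-t'|}m\Big)\le\frac CJ\sqrt{\frac{|t-t'|}T}.\tag{14}$$
By (12), $\langle g_t,y\rangle=\langle u,y\rangle$ for $y\in Y_t$.

**Step 3: compatibility in space and time.** We claim that, for all $y\in Y_t$, $y'\in Y_{t'}$ and $x\in\mathbb R^d$,
$$\langle g_t-g_{t'},x\rangle\le\frac\beta2\big(\|x-y\|^2+\|x-y'\|^2\big)+\frac{|t-t'|}\Gamma .\tag{15}$$
Write $x=\bar y+w$ with $\bar y=(y+y')/2$. The right side of (15) equals
$$\beta\|w\|^2+\frac\beta4\|y-y'\|^2+\frac{|t-t'|}\Gamma.$$
By (14), if $\gamma$ is small enough in terms of $\beta$,
$$\langle g_t-g_{t'},w\rangle\le\beta\|w\|^2+\frac{\|g_t-g_{t'}\|^2}{4\beta}\le\beta\|w\|^2+\frac{|t-t'|}{2\Gamma}.$$

If $|t-t'|\le T^{2/3}$, then $\langle g_t-g_{t'},\bar y\rangle=0$ by (12), and (15) follows. Otherwise, use $\langle u-g_t,y\rangle=\langle u-g_{t'},y'\rangle=0$ and (13) to obtain
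$$\langle g_t-g_{t'},\bar y\rangle=\tfrac12\langle2u-g_t-g_{t'},\,y-y'\rangle\le2d^{-1/4}\|y-y'\|\le\frac\beta4\|y-y'\|^2+\frac4{\beta\sqrt d}.$$
Since $d\ge T$ and $J^2\le CT^{1/6}$, for small $\gamma$ we have
$$\frac{8\Gamma}{\beta\sqrt d}\le\frac{8\gamma\sqrt T J^2}\beta\le T^{2/3}<|t-t'|.$$
Hence $4/(\beta\sqrt d)\le|t-t'|/(2\Gamma)$, which proves (15).

**Step 4: interpolation.** For $1\le k\le K$, define
$$U_k(x)=\min_{t,\ y\in Y_t}\Big\{\langle g_t,x\rangle+\frac\beta2\|x-y\|^2+\frac{|k-t|}\Gamma\Big\},$$
$$V_k(x)=\max_{t,\ y\in Y_t}\Big\{\langle g_t,x\rangle-\frac\beta2\|x-y\|^2-\frac{|k-t|}\Gamma\Big\},$$
$$\omega_k=\operatorname{conv}\Big(U_k+\frac\beta2\|\cdot\|^2\Big)-\frac\beta2\|\cdot\|^2 .$$
By (15), $V_k\le U_k$. The function $V_k+\frac\beta2\|\cdot\|^2$ is a maximum of finitely many affine functions, so it is convex. Therefore $V_k\le\omega_k\le U_k$.

The function $U_k+\frac\beta2\|\cdot\|^2$ is a minimum of quadratics with Hessian $2\beta I$. The cited theorem applies with $M=2\beta$, and so $\nabla\omega_k$ is $3\beta$-Lipschitz.

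Taking the convex envelope preserves order and commutes with adding constants. Since $|U_{k+1}-U_k|\le1/\Gamma$, we get
$$|\omega_{k+1}-\omega_k|\le1/\Gamma=\kappa/K.\tag{16}$$
Taking $t=k$ in $U_k$ and $V_k$ gives $|\omega_k(x)-\langle g_k,x\rangle|\le\frac\beta2\|x-y\|^2$ for every $y\in Y_k$. Consequently
$$\omega_k(y)=\langle u,y\rangle\ \ (y\in Y_k),\qquad\omega_k(0)=0,\qquad\nabla\omega_k(0)=g_k.\tag{17}$$

**Step 5: the episode.** Set
$$E_k(y)=\chi(\|y\|/8)\,\omega_k(y),\qquad s_k(y)=\langle u,y\rangle-E_k(y).$$
On $\|y\|\le16$, (14) and (17) bound both $|\omega_k|$ and $\|\nabla\omega_k\|$ by $C(\beta+1/J)$. The same order of bound therefore holds for $\sup\|\nabla E_k\|$ and for the Lipschitz constant of $\nabla E_k$. Choose $\beta$ small and $T_0$ large so that these two quantities are at most $1/20$. In particular, $\|g_k\|\le1/20$.

Since $E_k(0)=0$, we have $|E_k(y)-\langle\nabla E_k(y),y\rangle|\le\|y\|/10$. Also, $E_k$ vanishes for $\|y\|\ge16$. Thus each $s_k$ is a guide with direction $u$, and (16) gives (3).

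For $y\in Y_k$, (17) gives $s_k(y)=(1-\chi(\|y\|/8))\langle g_k,y\rangle$. This is zero when $\|y\|\le8$, and is at most $\|y\|/4$ in every case. By Lemma 2(i),
$$F_{s_k}(y)=\Phi(\|y\|,0)\qquad(y\in Y_k).$$
The episode therefore returns exactly the readings used to define the sets $Y_k$. As the law is deterministic, induction on $k$ shows that it visits the same positions.

Finally, every $y\in Y_K$ satisfies
$$\langle u,y\rangle=\langle g_K,y\rangle\le\|y\|/4,\qquad\langle\nabla s_K(0),y\rangle=\langle u-g_K,y\rangle=0.$$
So all agents lie in $\mathcal C_{s_K}$ at time $K$. Since $K\ge c\kappa T\log^2(2T)$, Lemma 3 completes the proof. ∎
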